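# Marked and weighted empirical processes of residuals when the regressors cannot be normalized

Claude

*Autonomous unpublished manuscript*

**Summary** Uniform expansions of marked and weighted empirical processes of time series residuals have relied on a deterministic normalization of the regressors. We remove this requirement. The innovations are i.i.d. with a smooth density, the marks and weights satisfy moment conditions, and the regressors are predictable. The expansion then holds if $B_n(B_n+D_n)=o(n^{1/2})$. Here $B_n$ bounds the estimation errors in a norm given by the design, and $D_n$ bounds either the dimension plus a log determinant of the design, or a logarithmic measure of its collinearity. For least squares with bounded weights, a fixed number of regressors and more than six error moments, it suffices that the smallest eigenvalue of the regressors' correlation matrix is $\exp\{-o_{\mathsf P}(n^{1/3})\}$. In simple regression, full rank is then the only condition on the regressor. The threshold $n^{1/3}$ is exact: at that order, least squares violates the expansion for a design with two regressors.

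**Keywords** Adaptive design; Collinearity; Least squares; Non-stationarity; Outlier detection.

## 1 Introduction

Berenguer-Rico, Johansen & Nielsen (2019), abbreviated BJN19, proved a uniform linear expansion for marked and weighted empirical distribution functions of regression residuals. Their Theorem 4.4 needs a deterministic matrix that controls both the regressors and the estimation error. We show that this matrix can be dispensed with, identify a quantity that governs the expansion in its absence, and determine how fast that quantity may grow.

### 1.1 The setup

In the regression $y_i=x_i'\beta+\varepsilon_i$, let $x_i\in\mathbb R^d$ be determined before the innovation $\varepsilon_i$ is drawn. Let $\tilde\beta,\tilde\sigma$ estimate $\beta$ and the scale $\sigma$, and put $\tilde\varepsilon_i=y_i-x_i'\tilde\beta$. Outlier detection rules and goodness-of-fit tests lead to statistics of the form

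$$n^{-1}\sum_{i=1}^n w_{in}\,m(\varepsilon_i/\sigma)\,1_{(\tilde\varepsilon_i\le\tilde\sigma c)}, \tag{1.1}$$

with weights $w_{in}$ and a mark function $m$. In BJN19 the mark is a power and $d$ is fixed. Their assumptions imply that, for a deterministic $N$ and some $\eta>0$,

$$N'\sum_{i=1}^n x_ix_i'N=O_{\mathsf P}(1),\qquad N^{-1}(\tilde\beta-\beta)=O_{\mathsf P}(n^{1/4-\eta}). \tag{1.2}$$

No such $N$ need exist when the order of magnitude of the design is itself random. A single geometric random walk is an example, see Example 4.1.

### 1.2 Marked and weighted empirical processes of residuals

Theorem 4.4 below replaces (1.2) by the condition $B_n(B_n+D_n)=o(n^{1/2})$, under the moment and smoothness conditions of Assumptions 4.1 and 4.3. The number $D_n$ bounds an observable effective dimension, defined in Assumption 4.2. The analysis has four steps.

First, we embed an arbitrary predictable design, exactly and predictably, in a design whose sum of squares is at most $2I$. The larger design has dimension of order $d$ plus a log determinant. This embedding, Lemma 3.1, is the main new tool.

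Second, we remove the scales of the individual regressors by restarting each of them at a suitable time. Only their collinearity then matters.

Third, we prove a maximal inequality for the embedded design with no logarithmic loss in the dimension. It combines chaining with truncation, as in Ossiander (1987), and Gaussian change of measure, as in Langford & Shawe-Taylor (2002) and Catoni & Giulini (2017).

Fourth, we show that two regressors can imitate a design with $D_n$ parameters. For unit marks and weights, the least squares remainder can then be of order $(D_n^3/n)^{1/4}$.

The earlier expansions known to us use fixed designs, i.i.d. designs or deterministic normalizations. Koul & Ossiander (1994) allow weights, and Johansen & Nielsen (2016a) add marks. Jiao (2026) treats instrumental variables, keeping a normalization and the dimension-dependent moment condition of BJN19. Without marks, Mammen (1996) and Lee & Wei (1999) let $d$ grow. Chen & Lockhart (2001) obtain the least squares expansion for arbitrary fixed designs when $d^3\log^2d=o(n)$, and Tan, Guo & Zhu (2022) include weights in i.i.d. designs when $d^3\log^4n=o(n)$.

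The log determinant is familiar from bounds on the least squares estimator itself, see Lai & Wei (1982) and Abbasi-Yadkori, Pál & Szepesvári (2011). The counting argument in Lemma 3.1 is related to the determinant doubling in the latter paper. For such linear statistics, Lattimore (2023) gives lower bounds under adaptive designs. Chen, Qian, Rakhlin & Zhivotovskiy (2026) show that assumption-free, scale-invariant bounds exist only for one regressor. We find a similar division for the residual process. Our proofs do not use these results.

### 1.3 Applications

The proportion of observations classified as outliers, called the gauge in Johansen & Nielsen (2016b), is a function of (1.1) with unit marks and weights. So are Kolmogorov–Smirnov statistics of residuals. Suppose the errors have a smooth density and more than four moments. In a least squares regression on an intercept and any non-constant predictable variable, Corollary 4.1 shows that these statistics have the same limits as in the location-scale model of Durbin (1973). The regressor may be explosive, heavy-tailed or chosen in response to earlier outcomes.

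### 1.4 Outline

Section 2 defines the model. Section 3 gives the martingale decomposition and the embedding. Section 4 treats the estimation error, the compensator and tightness, combines them into the expansion, and gives the lower bound. Section 5 concludes. The longer proofs are in Appendices A and B.

## 2 The model and the empirical distribution function

Let $y_i=x_i'\beta+\varepsilon_i$ for $i=1,\dots,n$, where the design and its dimension $d$ may depend on $n$. The variables $u_i=\varepsilon_i/\sigma$ have a fixed density $\mathsf f$ and distribution function $\mathsf F$. For an invertible matrix $N$, known before sampling, put

$$\tilde a=n^{1/2}(\tilde\sigma-\sigma)/\sigma,\qquad \tilde b=N^{-1}(\tilde\beta-\beta)/\sigma,\qquad x_{in}=N'x_i .$$

We keep $N$ to allow a change of basis. It need not stabilize anything, and $N=I$ is permitted.

For a fixed Borel function $m$, define

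$$\mathsf F_n(a,b,c)=n^{-1}\sum_{i=1}^n w_{in}m(u_i)1_{(u_i\le c+n^{-1/2}ac+x_{in}'b)} .$$

Then (1.1) equals $\mathsf F_n(\tilde a,\tilde b,c)$. The marks of BJN19 are $m(u)=(\sigma u)^p$. We take the weights to be scalar, since matrices of fixed size can be treated entry by entry. Write

$$\mathsf g=m\mathsf f,\qquad \mathsf h=m^2\mathsf f,\qquad \mathsf G(c)=\int_{-\infty}^c\mathsf g,\qquad \mathsf H(c)=\int_{-\infty}^c\mathsf h .$$

The design enters through

$$\Sigma_n=\sum_{i=1}^n(1+w_{in}^2)x_{in}x_{in}'$$

and through $\rho_n$, the smallest eigenvalue of the correlation matrix obtained by scaling $\Sigma_n$ to have unit diagonal. We set $\rho_n=0$ if $\Sigma_n$ is singular. Norms $|\cdot|$ are Euclidean or spectral, and symmetric matrices are ordered in the usual way.

## 3 Techniques for analysis of empirical processes

**Assumption 3.1.** *For each $n$ there is a filtration $(\mathcal F_{in})$ such that $u_i$ is $\mathcal F_{in}$-measurable and independent of $\mathcal F_{i-1,n}$. The variables $x_i,w_{in}$ are predictable, that is, $\mathcal F_{i-1,n}$-measurable, and $N$ is $\mathcal F_{0n}$-measurable.*

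The compensator and the empirical process are

$$\bar{\mathsf F}_n(a,b,c)=n^{-1}\sum_{i=1}^n w_{in}\mathsf G(c+n^{-1/2}ac+x_{in}'b),\qquad \mathbb F_n=n^{1/2}(\mathsf F_n-\bar{\mathsf F}_n).$$

Without a normalization, the estimation error lies in an ellipsoid that is known only at the end of the sample. Replacing $x_{in}$ by $\Sigma_n^{-1/2}x_{in}$ would destroy the martingale structure. The following deterministic lemma normalizes the design as it arrives, at the price of extra coordinates.

**Lemma 3.1.** *Let $z_1,\dots,z_n\in\mathbb R^d$ and $V=I+\sum_iz_iz_i'$. There are vectors $\check z_i\in\ell_2$, with $\check z_i$ a Borel function of $z_1,\dots,z_i$ only, and a linear map $L:\mathbb R^d\to\ell_2$ such that, for all $i$ and $b$,*

$$\check z_i'Lb=z_i'b,\qquad \sum_{i=1}^n\check z_i\check z_i'\le2I,\qquad |Lb|^2\le4b'Vb .$$

*All $\check z_i$ and $Lb$ vanish outside the first $2d+\log\det V$ coordinates.*

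*Proof.* 1. *The state.* Suppose first that all $|z_i|\le1$, and process the vectors in order. We maintain an integer $k$, a $(d+k)\times d$ matrix $L$, and orthonormal vectors $e_1,\dots,e_k\in\mathbb R^{d+k}$. Let $E$ be their orthogonal complement and $P$ the projection on $E$. Let $A$ be the sum of the matrices $\check z_j\check z_j'$ constructed so far. We preserve four properties:

(a) $L'\check z_j=z_j$ for all processed $j$;

(b) the $e_l$ are eigenvectors of $A$ with eigenvalues in $[1,2)$, and the eigenvalues of $A$ on $E$ are below one;

(c) $U=L'PL$ satisfies $U\ge I$ and $\det U=4^k$;

(d) $L'L=I+4\sum_{l\le k}L'e_le_l'L$.

They hold initially with $k=0$, $L=I$ and $A=0$.

2. *The update.* Put $\check z_i=PLU^{-1}z_i\in E$. Then $L'\check z_i=z_i$ and $|\check z_i|^2=z_i'U^{-1}z_i\le1$. Add $\check z_i\check z_i'$ to $A$. This does not affect the $e_l$. By interlacing, at most one eigenvalue on $E$ is now at least one, and it is below two. If there is none, the update is complete.

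Otherwise, let $e\in E$ be the corresponding unit eigenvector, with first non-zero entry positive. Append the row $2e'L$ to $L$, pad all existing vectors with a zero, and put $e_{k+1}=e$. In $E$, the direction $e$ is thereby replaced by the new coordinate axis, on which $A$ vanishes. Thus (a), (b), (d) are preserved, and $U$ becomes $U+3L'ee'L$. Since $PL$ has range $E$, we have $PLU^{-1}L'P=P$, and so $e'LU^{-1}L'e=1$. Hence $\det U$ is multiplied by four, which gives (c).

3. *The bounds.* At the end, (a) and (b) give $A\le2I$ and

$$\sum_l(e_l'Lb)^2\le b'L'ALb=\sum_i(z_i'b)^2.$$

By (d), $L'L\le4V$. As $U\le L'L$, we get $4^k\le4^d\det V$, so $d+k\le2d+\log\det V$.

4. *General vectors.* Replace $z_i$ by $M_i=\max(1,\lceil|z_i|^2\rceil)$ copies of $M_i^{-1/2}z_i$, which leaves $V$ unchanged. Let $\check z_{i1},\dots,\check z_{iM_i}$ be the resulting vectors and put $\check z_i=M_i^{-1/2}\sum_j\check z_{ij}$. Then $L'\check z_i=z_i$, and $\check z_i\check z_i'\le\sum_j\check z_{ij}\check z_{ij}'$ by the Cauchy–Schwarz inequality. □

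## 4 Uniform expansions of empirical processes

Define the bias term

$$\mathcal B_n(a,b,c)=\mathsf g(c)\,n^{-1/2}\sum_{i=1}^nw_{in}(n^{-1/2}ac+x_{in}'b).$$

Then $n^{1/2}\{\mathsf F_n(a,b,c)-\bar{\mathsf F}_n(0,0,c)\}=\mathbb F_n(0,0,c)+\mathcal B_n(a,b,c)+R_n(a,b,c)$, where $R_n=R_{n1}+R_{n2}$ and

$$\begin{aligned}R_{n1}(a,b,c)&=\mathbb F_n(a,b,c)-\mathbb F_n(0,0,c),\\ R_{n2}(a,b,c)&=n^{1/2}\{\bar{\mathsf F}_n(a,b,c)-\bar{\mathsf F}_n(0,0,c)\}-\mathcal B_n(a,b,c).\end{aligned}$$

Throughout, $B_n,D_n\ge1$ are deterministic sequences.

### 4.1 Estimation error and the empirical process

**Assumption 4.1.** *For some $q\ge2$:*

*(i) marks: $\mathsf E|m(u_1)|^q<\infty$ and $\mathsf h$ is bounded;*

*(ii) weights: $n^{-1}\sum_i|w_{in}|^q=O_{\mathsf P}(1)$ and $\max_i|w_{in}|=o_{\mathsf P}(n^{1/2})$.*

**Assumption 4.2.** *One of the following holds.*

*(I) Log determinant: $d+\log\det(I+\Sigma_n)=O_{\mathsf P}(D_n)$. In this case put $\|b\|_n^2=b'(I+\Sigma_n)b$ and $\ell_n=\log n$.*

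*(II) Collinearity: $d\log(n/\rho_n)=O_{\mathsf P}(D_n)$ and $d\log n=o(n^{1/2-1/q})$. In this case put $\|b\|_n^2=b'\Sigma_nb$ and $\ell_n=d\log n$.*

Case (II) is invariant to rescaling of each regressor, even by factors depending on the whole sample. In that case $\|\tilde b\|_n$ involves only the errors in the fitted values, and $\tilde\beta$ need not be consistent.

**Theorem 4.1.** *Suppose Assumptions 3.1, 4.1, 4.2 hold and $B_nD_n=o(n^{1/2})$. Then*

$$\sup_{c\in\mathbb R}\ \sup_{|a|,\|b\|_n\le B_n}|R_{n1}(a,b,c)|=o_{\mathsf P}(1).$$

*If also $q>2$ and $|c|\mathsf h(c)$ is bounded, the supremum is $O_{\mathsf P}(r_n)$, where*

$$r_n=n^{-1/4}\{B_n(D_n+\log n)\}^{1/2}+n^{1/q-1/2}\ell_n .$$

### 4.2 Further intermediate results

Smoothness is used only for the compensator.

**Assumption 4.3.** *The function $\mathsf g$ is absolutely continuous on $\mathbb R$, and $(1+c^2)|\dot{\mathsf g}(c)|$ is essentially bounded.*

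**Theorem 4.2.** *Suppose Assumptions 3.1, 4.1, 4.3 hold and $B_n=o(n^{1/2})$. Then*

$$\sup_{c\in\mathbb R}\ \sup_{a^2,\,b'\Sigma_nb\le B_n^2}|R_{n2}(a,b,c)|=O_{\mathsf P}(n^{-1/2}B_n^2).$$

**Theorem 4.3.** *Under Assumptions 3.1, 4.1, the process $\mathbb F_n(0,0,\cdot)$ is tight. That is, its supremum norm is $O_{\mathsf P}(1)$ and it is asymptotically equicontinuous in probability with respect to $|\mathsf F(c)-\mathsf F(c^\dagger)|$.*

The next lemma supplies $B_n$ for least squares.

**Lemma 4.1.** *Suppose Assumptions 3.1, 4.2 hold and the weights are uniformly bounded. Let $\mathsf Eu_1=0$ and $\mathsf E|u_1|^r<\infty$ for some $r\ge2$, and let $\tilde\beta$ be the least squares estimator. In case (I), if $|\Sigma_n^{-1}|=O_{\mathsf P}(1)$, then $\|\tilde b\|_n=O_{\mathsf P}(D_n^{1/2})$. In case (II), $\|\tilde b\|_n=O_{\mathsf P}(D_n^{1/2}+n^{1/r}d\log n)$.*

### 4.3 Expansion of the empirical distribution function

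**Theorem 4.4. Stochastic expansion.** *Suppose Assumptions 3.1 and 4.1–4.3 hold. Let $\tilde a$ and $\|\tilde b\|_n$ be $O_{\mathsf P}(B_n)$, where*

$$B_n(B_n+D_n)=o(n^{1/2}). \tag{4.1}$$

*Then $\mathbb F_n(0,0,\cdot)$ is tight and, uniformly in $c\in\mathbb R$,*

$$n^{1/2}\{\mathsf F_n(\tilde a,\tilde b,c)-\bar{\mathsf F}_n(0,0,c)\}=\mathbb F_n(0,0,c)+\mathcal B_n(\tilde a,\tilde b,c)+o_{\mathsf P}(1). \tag{4.2}$$

*If also $q>2$ and $|c|\mathsf h(c)$ is bounded, the remainder is $O_{\mathsf P}(r_n+n^{-1/2}B_n^2)$.*

*Proof.* Apply Theorems 4.1 and 4.2 with $B_n$ replaced by a large multiple of itself, and use Theorem 4.3. □

**Remark 4.1.** Suppose the assumptions of BJN19, Theorem 4.4, hold and $c^p\mathsf f(c)$ is continuous on $\mathbb R$.

(a) Their Assumption 4.1 and Lemma A.4 give our Assumption 4.1 with $q=4$, and case (I) with $D_n=1$. Their Assumption 4.2(i) gives our Assumption 4.3. Taking $B_n=n^{1/4-\eta}$ recovers their theorem. Their unimodal bounds are not needed. In case (I), $q=2$ is enough, whereas they require $q\ge4$, increasing with $d$ when $\eta<1/4$.

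(b) The continuity cannot be dropped, although BJN19 admit uniform errors. Let $\mathsf f$ be uniform on $(0,1)$, with $m=w_{in}=1$ and $x_{in}=n^{-1/2}$. At $c=1-n^{-1/2}/2$ we have $R_{n2}(0,1,c)=-1/2$, while Theorem 4.1 still applies to $R_{n1}$. Bücher, Segers & Volgushev (2014) discuss this type of failure.

**Corollary 4.1.** *Suppose Assumptions 3.1, 4.1, 4.3 hold, the weights are uniformly bounded, $\mathsf Eu_1=0$, $\mathsf Eu_1^2=1$ and $\mathsf E|u_1|^r<\infty$. Let $\tilde\beta$ be the least squares estimator and $\tilde\sigma^2=n^{-1}\sum_i\tilde\varepsilon_i^2$. Then (4.2) holds in each of the following cases:*

*(i) $r\ge4$, $|\Sigma_n^{-1}|=O_{\mathsf P}(1)$ and $d+\log\det(I+\Sigma_n)=o_{\mathsf P}(n^{1/3})$;*

*(ii) $r>6$, $q>2$, $d$ is fixed and $\log(1/\rho_n)=o_{\mathsf P}(n^{1/3})$;*

*(iii) $r>4$, $q>2$, and $x_i=z_i$ or $x_i=(1,z_i)'$ for a predictable scalar $z_i$, the design having full rank with probability tending to one.*

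*If, moreover, the model has an intercept and $m=w_{in}=1$, then uniformly in $c$,*

$$n^{-1/2}\sum_{i=1}^n\{1_{(\tilde\varepsilon_i\le\tilde\sigma c)}-\mathsf F(c)\}=n^{-1/2}\sum_{i=1}^n\Big\{1_{(u_i\le c)}-\mathsf F(c)+\mathsf f(c)u_i+\tfrac12c\,\mathsf f(c)(u_i^2-1)\Big\}+o_{\mathsf P}(1).$$

*Proof.* In (i) and (ii), Assumption 4.2(I) and (II), respectively, hold with some $D_n=o(n^{1/3})$. By Lemma 4.1 we may take $B_n=n^{1/6}$.

In (iii), $\rho_n=1$ if there is no intercept. With an intercept, choose $N$ so that $x_{in}=(1,z_i-z_1)'$. The second column starts with a zero, so its squared uncentred correlation with the first is at most $1-1/n$. Since the weights are bounded, $1/\rho_n\le Cn$. Thus $D_n=\log n$ and $B_n=n^{1/r}\log n$ are admissible.

In all cases (4.1) holds. The identity $\tilde\sigma^2/\sigma^2=n^{-1}\sum_i\{u_i^2-(x_{in}'\tilde b)^2\}$ gives $\tilde a=\frac12n^{-1/2}\sum_i(u_i^2-1)+o_{\mathsf P}(1)$, so Theorem 4.4 applies. For the last claim, an intercept gives $\sum_ix_{in}'\tilde b=\sum_iu_i$, and Assumption 4.3 with $m=1$ implies that $c\,\mathsf f(c)$ is bounded. □

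For an arbitrary fixed design of full rank, the choice $N=(\sum_ix_ix_i')^{-1/2}$ reduces the design condition in (i) to $d^3=o(n)$.

**Example 4.1.** Let the $u_i$ be standard normal and $x_i=\exp(u_1+\dots+u_{i-1})$. Case (iii) applies, but (1.2) fails for least squares whatever deterministic $N$ is used. Indeed, by the central limit theorem, the first part of (1.2) forces $n^{-1/2}\log|N|\to-\infty$. On the other hand, conditioning on the past gives $\mathsf P(|\sum_ix_iu_i|\le\epsilon x_n)\le\epsilon$. Hence $|\tilde\beta-\beta|\ge\exp\{-O_{\mathsf P}(n^{1/2})\}$, which contradicts the second part.

### 4.4 Sharpness of the growth condition

The requirement $B_n^2=o(n^{1/2})$ in (4.1) is already needed in the location model. With $w_{in}=1$ and $x_{in}=n^{-1/2}$, we have $R_{n2}(0,n^{1/4},c)\to\dot{\mathsf g}(c)/2$ wherever the derivative exists. The requirement on $B_nD_n$ is needed even when $d=2$.

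**Theorem 4.5.** *Let $m=w_{in}=1$, $N=I$, $\beta=0$ and $\sigma=1$. Let $\mathsf f$ be Lipschitz with mean zero, unit variance and $\mathsf f(0)>0$. Suppose*

$$\log n\le D_n=o(n),\qquad D_n=o(n^{1/2}B_n),\qquad B_n^3=o(n^{1/2}D_n).$$

*For every $\epsilon>0$ there are $\kappa>0$ and predictable regressors with $d=2$ and $\Sigma_n\ge I$, satisfying both (I) and (II), with the following property. If $\tilde\beta$ is $B_nD_n^{-1/2}$ times the least squares estimator, then $\|\tilde b\|_n=O_{\mathsf P}(B_n)$ and, for any $\tilde a$,*

$$\liminf_{n\to\infty}\mathsf P\{R_n(\tilde a,\tilde b,0)\ge\kappa n^{-1/4}(B_nD_n)^{1/2}\}\ge1-\epsilon .$$

This matches the first term of $r_n$. It shows that (4.2) can fail when $B_nD_n=n^{1/2}$, for any $B_n\to\infty$ with $B_n=o(n^{1/4})$.

For $B_n=D_n^{1/2}$ the estimator is least squares itself, and the lower bound is $\kappa(D_n^3/n)^{1/4}$. So $o_{\mathsf P}(n^{1/3})$ cannot be replaced by $O_{\mathsf P}(n^{1/3})$ in Corollary 4.1(i) or (ii), even for normal errors. Nor does (iii) extend to two unrestricted regressors.

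## 5 Concluding remarks

Under the stated conditions on marks and weights, the expansion of BJN19 does not depend on a stabilizing normalization of the regressors. For least squares in fixed dimension, under the conditions of Corollary 4.1(ii), only exponentially close collinearity can break it. The critical exponent is $n^{1/3}$.

The lower bound concerns the class of predictable designs, and particular designs may do better. We do not claim that the error moments in Corollary 4.1 are minimal. The weights must still satisfy Assumption 4.1(ii). Consequently, the updated Huber-skip regression estimator, whose weights are functions of the regressors, is covered only when those weights can be normalized.

## A Auxiliary results

The letter $C$ denotes a constant that may change between occurrences. The operator $\mathsf E_{i-1}$ integrates over $u_i$ with predictable quantities held fixed. The operator $\mathsf E_\gamma$ integrates over an auxiliary standard normal vector $\gamma$. Probabilities of suprema may be read as outer probabilities.

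### A.1 Martingale inequalities

**Lemma A.1** (Freedman, 1975). *For martingale differences with $|X_i|\le J$, and for $t,V>0$,*

$$\mathsf P\Big(\Big|\sum_iX_i\Big|\ge t,\ \sum_i\mathsf E_{i-1}X_i^2\le V\Big)\le2\exp\{-t^2/(2V+2Jt/3)\}.$$

The next lemma is the standard change of measure behind PAC-Bayesian bounds.

**Lemma A.2.** *Let $Y_i(\theta)$ be adapted and $K_i(\theta)$ predictable, both jointly measurable, with $\mathsf E_{i-1}e^{Y_i(\theta)}\le e^{K_i(\theta)}$. Suppose $\Lambda=\sum_i(Y_i-K_i)$ is pathwise integrable under every normal law for $\theta$. Fix $s,\zeta>0$. With probability at least $1-e^{-\zeta}$, for all $y$,*

$$\mathsf E_\gamma\Lambda(y+s\gamma)\le|y|^2/(2s^2)+\zeta .$$

*Proof.* We have $\mathsf Ee^{\Lambda(\theta)}\le1$. By the Fubini theorem and the Markov inequality, $\mathsf E_\gamma e^{\Lambda(s\gamma)}\le e^\zeta$ with the stated probability. The left side equals $\mathsf E_\gamma\exp\{\Lambda(y+s\gamma)-y'\gamma/s-|y|^2/(2s^2)\}$. Now apply the Jensen inequality. □

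### A.2 Reduction to normalized designs

**Lemma A.3.** *Suppose Assumptions 3.1, 4.2 hold, and let $\epsilon>0$. For large $n$ there are a deterministic integer $d^*\le C_\epsilon D_n$ and a deterministic set $\mathcal T$, with one element in case (I) and $n^d$ elements in case (II), such that the following holds. For each $\tau\in\mathcal T$ there are predictable $x_i^\tau\in\mathbb R^{d^*}$ with*

$$\sum_i(1+w_{in}^2)x_i^\tau x_i^{\tau\prime}\le2I. \tag{A.1}$$

*With probability at least $1-\epsilon$, there is a $\tau$ such that every $b$ has a counterpart $b^*\in\mathbb R^{d^*}$ with*

$$|b^*|\le5\|b\|_n,\qquad \max_i|x_{in}'b-x_i^{\tau\prime}b^*|\le n^{-2}\|b\|_n. \tag{A.2}$$

*Proof.* Put $\omega_i=(1+w_{in}^2)^{1/2}$ and $z_i=\omega_ix_{in}$. Choose $K$ so that the relevant quantity in Assumption 4.2 is at most $KD_n$ on an event $\mathcal E$ of probability at least $1-\epsilon$.

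1. *Case (I).* Apply Lemma 3.1, keep the first $d^*=\lceil2KD_n\rceil$ coordinates of $\check z_i$, and divide by $\omega_i$. Then (A.1) always holds. On $\mathcal E$ no non-zero coordinate is lost, and $b^*=Lb$ represents $b$ exactly.

2. *Case (II).* Let $\pi=\exp(-3KD_n/d)$ and $s_{ij}^2=\sum_{l\le i}z_{lj}^2$. For deterministic $\tau\in\{1,\dots,n\}^d$, define

$$z_{ij}^\tau=1_{(i\ge\tau_j)}\,z_{ij}/(\pi s_{\tau_jj}),$$

with value zero if the denominator vanishes. These vectors are predictable. Embed them as in item 1, with $d^*=\lceil15KD_n\rceil$, to obtain $x_i^\tau$.

On $\mathcal E$ we have $d\le\min(n,KD_n)$ and $\pi\le(\rho_n/n)^3$. Select $\tau_j=\min\{i:s_{ij}\ge\pi s_{nj}\}$. Then $\sum_i(z^\tau_{ij})^2\le\pi^{-4}$, and the Hadamard inequality gives

$$\log\det\Big(I+\sum_iz_i^\tau z_i^{\tau\prime}\Big)\le d+12KD_n.$$

So again no coordinate is lost.

Put $b_j^\tau=\pi s_{\tau_jj}b_j$. Since $\sum_js_{nj}^2b_j^2\le\|b\|_n^2/\rho_n$, we have $|b^\tau|\le\|b\|_n$. The part of column $j$ before time $\tau_j$ has length below $\pi s_{nj}$, so

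$$\Big\{\sum_i(z_i'b-z_i^{\tau\prime}b^\tau)^2\Big\}^{1/2}\le\pi\sum_js_{nj}|b_j|\le\pi(d/\rho_n)^{1/2}\|b\|_n\le n^{-2}\|b\|_n .$$

Thus $b^*=Lb^\tau$ satisfies $|b^*|^2\le4(1+4)\|b\|_n^2$. As $\omega_i\ge1$, (A.2) follows. □

### A.3 Metric and cover

In the rest of this appendix, $\mathsf h$ is bounded and integrable, and constants depend only on $\sup\mathsf h$ and $\mathsf H(\infty)$.

**Lemma A.4.** *For $0<\epsilon\le1/2$ there is a grid of at most $C\epsilon^{-3}$ points, including $\pm\infty$, such that neighbours $c^-<c^+$ satisfy*

$$\mathsf H(c^++y)-\mathsf H(c^-+y)\le C\epsilon(1+|y|)\qquad\text{for all }y\in\mathbb R.$$

*Proof.* Divide the line into $\lceil1/\epsilon\rceil$ cells with equal increments of $\mathsf H$. Around each finite division point $t$, add the points $t+j\epsilon$ for integers $|j|\le\epsilon^{-2}+1$.

If $c^+-c^-\le\epsilon$, the increment is at most $\epsilon\sup\mathsf h$. Otherwise $(c^-,c^+)$ is at distance at least $1/\epsilon$ from every finite division point. For $|y|\le1/\epsilon$ its translate then lies in one cell. For $|y|>1/\epsilon$ the increment is at most $\mathsf H(\infty)\le\mathsf H(\infty)\epsilon|y|$. □

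### A.4 A maximal inequality

In this subsection $v_i\in\mathbb R$ and $x_i\in\mathbb R^d$ are arbitrary predictable variables. For $t=(b,c)$, put

$$\xi_i=v_im(u_i),\qquad I_i(t)=1_{(u_i\le c+x_i'b)},\qquad M(t)=\sum_i\{\xi_iI_i(t)-\mathsf E_{i-1}\xi_iI_i(t)\}.$$

**Lemma A.5.** *Let $0<\delta\le1/2$, $J>0$ and $\zeta\ge1$. Let $\Omega$ be the event*

$$\sum_iv_i^2\le1,\qquad \sup_{|b|\le1}\sum_iv_i^2|x_i'b|\le\delta,\qquad \max_i|\xi_i|\le J .$$

*On $\Omega$, outside an event of probability at most $Ce^{-\zeta}$,*

$$\sup|M(b,c)-M(0,c^\dagger)|\le C\big[\{\delta(d+\zeta+\log\delta^{-1})\}^{1/2}+J\{\zeta+\log(2+J^{-1})\}\big],$$

*where the supremum is over $|b|\le1$ and $|\mathsf H(c)-\mathsf H(c^\dagger)|\le\delta$.*

*Proof.* All pathwise bounds below are on $\Omega$.

1. *Counting large summands.* Fix $b_0$ and $c^-\le c^+$. Define the window indicators and their base variance by

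$$W_i(y)=1_{(c^--|x_i'y|\le u_i-x_i'b_0\le c^++|x_i'y|)},\qquad Q=\sum_iv_i^2\{\mathsf H(c^++x_i'b_0)-\mathsf H(c^-+x_i'b_0)\}.$$

Since $\mathsf h$ is bounded,

$$\sum_i\mathsf E_{i-1}\xi_i^2W_i(y)\le Q+C\delta|y|. \tag{A.3}$$

For $\lambda>0$, apply Lemma A.2 with $Y_i=1_{(|\xi_i|>\lambda)}W_i$ and $K_i=(e-1)\mathsf E_{i-1}Y_i$. Note that $K_i\le2\lambda^{-2}\mathsf E_{i-1}\xi_i^2W_i$. By symmetry, $|x_i'(y+s\gamma)|\ge|x_i'y|$ with $\gamma$-probability at least $1/2$, so $Y_i(y)\le2\mathsf E_\gamma Y_i(y+s\gamma)$. Hence, outside an event of probability $e^{-\zeta'}$, for all $y$,

$$\sum_i1_{(|\xi_i|>\lambda)}W_i(y)\le C\big[\lambda^{-2}\{Q+\delta(|y|+sd^{1/2})\}+|y|^2/s^2+\zeta'\big]. \tag{A.4}$$

2. *The chain.* Let $\Gamma=d+\zeta+\log\delta^{-1}$ and, for $k\ge0$,

$$\delta_k=2^{-k}\delta,\qquad\Gamma_k=(k+1)\Gamma,\qquad\lambda_k=(\delta_k/\Gamma_k)^{1/2},\qquad\Delta_k=(\delta_k\Gamma_k)^{1/2}.$$

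Then $\lambda_k<\lambda_{k-1}\le2\lambda_k$ and $\sum_k\Delta_k\le C\Delta_0$. Take a $2^{-k}$-net of the unit ball with at most $(3\cdot2^k)^d$ points, using $\{0\}$ for $k=0$. Take the grid of Lemma A.4 with $\epsilon=\delta_k$. Their product has at most $e^{C\Gamma_k}$ points.

For $t=(b,c)$, let $t_k=(b_k,c_k)$ consist of a nearest net point and the largest grid point not exceeding $c$. Consider the window with centre $b_k$ and the grid cell starting at $c_k$. It satisfies $|I_i(t)-I_i(t_k)|\le W_i(b-b_k)$ and, by Lemma A.4, $Q\le C\delta_k$. By (A.3),

$$\sum_i\mathsf E_{i-1}\xi_i^2|I_i(t)-I_i(t_k)|\le C\delta_k. \tag{A.5}$$

For every $K\ge1$, telescoping gives

$$\begin{aligned}\{I_i(t)-I_i(t_0)\}1_{(|\xi_i|\le\lambda_0)}={}&\sum_{k=1}^K\{I_i(t_k)-I_i(t_{k-1})\}1_{(|\xi_i|\le\lambda_{k-1})}\\&+\sum_{k=1}^K\{I_i(t)-I_i(t_k)\}1_{(\lambda_k<|\xi_i|\le\lambda_{k-1})}\\&+\{I_i(t)-I_i(t_K)\}1_{(|\xi_i|\le\lambda_K)}.\end{aligned}$$

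Multiply by $\xi_i$, centre and sum over $i$. The last line contributes at most $2n\lambda_K$, which vanishes as $K\to\infty$.

3. *The links.* The $k$th term of the first line gives a martingale with increments at most $2\lambda_{k-1}$. By (A.5), its predictable variation is at most $C\delta_k$. There are at most $e^{C\Gamma_k}$ such martingales. By Lemma A.1, all are at most $C\Delta_k$ in absolute value, outside an event of probability $e^{-\Gamma_k}$.

4. *The truncated terms.* For the $k$th term of the second line, (A.5) bounds the compensator by $C\delta_k/\lambda_k=C\Delta_k$. For the uncompensated sum, apply (A.4) to all windows at level $k$, with $\lambda=\lambda_k$, $s=2^{-k}d^{-1/2}$ and $\zeta'=C\Gamma_k$. Outside an event of probability $e^{-\Gamma_k}$, at most $C\Gamma_k$ summands are non-zero. Their total is at most $C\lambda_{k-1}\Gamma_k\le C\Delta_k$.

Apply the same decomposition to $t^\dagger=(0,c^\dagger)$. The link between $t_0$ and $t_0^\dagger$, restricted to $|\xi_i|\le\lambda_0$, has predictable variation at most $C\delta$ and is treated as in item 3. Altogether, the summands with $|\xi_i|\le\lambda_0$ contribute at most $C\Delta_0$, outside an event of probability $Ce^{-\zeta}$.

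5. *The summands with $|\xi_i|>\lambda_0$.* Their compensator is at most $C\delta/\lambda_0=C\Delta_0$. Put $\theta_j=2^j\lambda_0$ for those $j\ge0$ with $\theta_j<J$. The uncompensated sum is at most $\sum_j2\theta_j\nu_j$, where

$$\nu_j=\sum_i1_{(|\xi_i|>\theta_j)}|I_i(t)-I_i(t^\dagger)|.$$

Divide the line into $n_j=\lceil\theta_j^{-2}\rceil$ cells with equal increments of $\mathsf H$. Enclose $c,c^\dagger$ in the smallest interval with division points as ends. The corresponding window with $b_0=0$ has $Q\le\delta+C\theta_j^2$ and $|I_i(t)-I_i(t^\dagger)|\le W_i(b)$. Apply (A.4) to all such windows, with

$$\lambda=\theta_j,\qquad s=2^{2j/3}d^{-1/2},\qquad\zeta'=\zeta+\log(J/\theta_j)+2\log(n_j+1).$$

The exceptional probabilities sum to at most $e^{-\zeta}\sum_j\theta_j/J\le2e^{-\zeta}$. Since $\delta/\theta_j^2=4^{-j}\Gamma$, we get

$$\nu_j\le C\{2^{-4j/3}\Gamma+\zeta+\log(2+J^{-1})+\log(J/\theta_j)\}.$$

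Finally, $\theta_j2^{-4j/3}\Gamma=2^{-j/3}\Delta_0$ and $\sum_j\theta_j\{1+\log(J/\theta_j)\}\le CJ$. Summing over $j$ completes the proof. □

## B Proofs of the empirical process results

*Proof of Theorem 4.1.* Fix $\epsilon>0$. Choose $K\ge1$ so that $n^{-1}\sum_i|w_{in}|^q\le K^q$ with probability at least $1-\epsilon$. Put $v_i=w_{in}/(Kn^{1/2})$ and $\xi_i=v_im(u_i)$. On this event, $\sum_iv_i^2\le1$ and $\sum_i|v_i|^q\le n^{1-q/2}$.

1. *The largest summand.* The events $\{\sum_{l\le i}|v_l|^q\le n^{1-q/2},\,|v_i|\le\eta\}$ are predictable. A union bound and the conditional Markov inequality therefore give

$$\mathsf P\Big(\max_i|\xi_i|>J,\ \sum_i|v_i|^q\le n^{1-q/2},\ \max_i|v_i|\le\eta\Big)\le J^{-q}n^{1-q/2}\,\mathsf E|m(u_1)|^q1_{(|m(u_1)|>J/\eta)} .$$

Since $\max_i|v_i|=o_{\mathsf P}(1)$, there are $J_n\to0$ such that $\max_i|\xi_i|\le J_n$ with probability at least $1-3\epsilon$ for large $n$. If $q>2$, we can take $J_n=C_\epsilon n^{1/q-1/2}$.

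With $c_a=c(1+n^{-1/2}a)$, we have $R_{n1}(a,b,c)=R_{n1}(0,b,c_a)+R_{n1}(a,0,c)$. We treat the two terms separately.

2. *Location.* For each $\tau$ in Lemma A.3, use the regressors $5B_nx_i^\tau$ in Lemma A.5. By the Cauchy–Schwarz inequality and (A.1),

$$\sup_{|b|\le1}\sum_iv_i^2\,|5B_nx_i^{\tau\prime}b|\le\delta:=8n^{-1/2}B_n .$$

Take $\zeta=\log|\mathcal T|+\zeta_0$ with $\zeta_0$ a large constant, so that $\zeta=O(D_n)$. Apply Lemma A.5 both to $(v_i,m)$ and to $(|v_i|,|m|)$, and denote the second process by $M^+$. With probability arbitrarily close to one, for all $\tau$, both suprema are at most a constant times

$$\{\delta(D_n+\log\delta^{-1})\}^{1/2}+J_n\{\zeta+\log(2+J_n^{-1})\}. \tag{B.1}$$

This is $o(1)$, where in case (II) we use $d\log n=o(n^{1/2-1/q})$. It is $O(r_n)$ if $q>2$.

It remains to account for the error in (A.2), which is at most $e_n=B_n/n^2$. Let $\bar b=b^*/(5B_n)$, so that $|\bar b|\le1$. Replacing $x_{in}'b$ by $x_i^{\tau\prime}b^*$ changes the uncompensated sum by at most

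$$\sum_i|\xi_i|1_{(c-e_n<u_i-x_i^{\tau\prime}b^*\le c+e_n)} .$$

This equals $M^+(\bar b,c+e_n)-M^+(\bar b,c-e_n)$ plus a compensator. The difference is of order (B.1), by comparing both terms with $M^+(0,c)$ and noting that $e_n\sup\mathsf h\le\delta$ for large $n$.

The integral of $|m|\mathsf f$ over an interval of length $2e_n$ is at most $(2e_n\sup\mathsf h)^{1/2}$. So this compensator, and also the change in the original compensator, are at most $C(ne_n)^{1/2}\le C\delta^{1/2}$. Thus $R_{n1}(0,b,c)$ is uniformly of order (B.1).

3. *Scale.* Let $\delta'$ be the larger of $n^{-1/2}B_n$ and $\sup_{c,|a|\le B_n}|\mathsf H(c_a)-\mathsf H(c)|$. For large $n$, the latter increment is at most $CTn^{-1/2}B_n$ when $|c|\le T$, and at most $\int_{|u|>T/2}\mathsf h$ otherwise. So $\delta'\to0$. If $|c|\mathsf h(c)$ is bounded, then $\delta'=O(n^{-1/2}B_n)$. Lemma A.5 with $x_i=0$, $d=1$, $\delta=\delta'$ and $\zeta=\zeta_0$ gives the required bounds for $R_{n1}(a,0,c)$. □

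*Proof of Theorem 4.2.* Let $|\alpha|\le1/2$ and $c^*=c(1+\alpha)$. For $t$ between $c$ and $c^*$, Assumption 4.3 gives $|\mathsf g(t)-\mathsf g(c)|\le C|\alpha c|/(1+c^2)$. Together with the Lipschitz property of $\mathsf g$, this yields

$$\begin{aligned}|\mathsf G(c^*)-\mathsf G(c)-\mathsf g(c)\alpha c|&\le C\alpha^2,\\ |\{\mathsf g(c^*)-\mathsf g(c)\}y|&\le C|\alpha y|,\\ |\mathsf G(c^*+y)-\mathsf G(c^*)-\mathsf g(c^*)y|&\le Cy^2.\end{aligned}$$

Take $\alpha=n^{-1/2}a$ and $y=x_{in}'b$, and sum over $i$:

$$|R_{n2}(a,b,c)|\le Cn^{-1/2}\Big(a^2n^{-1}\sum_i|w_{in}|+b'\Sigma_nb\Big).\qquad\square$$

*Proof of Theorem 4.3.* Take $v_i,J_n$ as in the proof of Theorem 4.1, and apply Lemma A.5 with $x_i=0$, $d=1$, a small fixed $\delta$ and $\zeta=\log\delta^{-1}$. Increments over $\mathsf H$-distance $\delta$ are then at most $CK(\delta\log\delta^{-1})^{1/2}+o(1)$, outside an event of probability $C\delta+3\epsilon$. The measure $d\mathsf H$ is finite and absolutely continuous with respect to $d\mathsf F$, so equicontinuity follows.

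For boundedness, take $\delta=1/2$ and $\zeta$ large. The process vanishes at $-\infty$, and every $c$ is reached by a bounded number of such increments. □

*Proof of Lemma 4.1.* In both cases the assumptions and the normal equations give

$$\|\tilde b\|_n^2\le O_{\mathsf P}(1)\sum_i(x_{in}'\tilde b)^2=O_{\mathsf P}(1)\sum_iu_ix_{in}'\tilde b.$$

Put $S^\tau=\sum_ix_i^\tau u_i$. On the event in Lemma A.3, (A.2) yields

$$\|\tilde b\|_n\le O_{\mathsf P}(1)\Big(\max_\tau|S^\tau|+n^{-2}\sum_i|u_i|\Big).$$

By (A.1), $\sum_i|x_i^\tau|^2\le2d^*$. In case (I) there is a single $\tau$, and $\mathsf E|S^\tau|^2\le Cd^*$ completes the proof.

In case (II), put $T=n^{1/r}$. Let $\bar u_i$ be $u_i1_{(|u_i|\le T)}$ minus its mean, and let $\bar S^\tau=\sum_ix_i^\tau\bar u_i$. With probability tending to one, all $|u_i|\le T$. On that event, $|S^\tau-\bar S^\tau|\le Cn^{1/2}T^{1-r}\le C$ for all $\tau$.

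Apply Lemma A.2 with $Y_i(\theta)=\theta'x_i^\tau\bar u_i$, $K_i=\mathsf E_{i-1}(e^{Y_i}-1-Y_i)$ and $s^{-2}=T(T+\sqrt{d^*})$. For $|y|=1/T$, the variable $Y_i(y+s\gamma)$ is normal in $\gamma$, with mean $\mu$ and standard deviation $\varsigma$ satisfying $|\mu|,\varsigma\le3$. Hence

$$\mathsf E_\gamma(e^{Y_i}-1-Y_i)=e^{\mu+\varsigma^2/2}-1-\mu\le C(\mu^2+\varsigma^2).$$

By (A.1), $\sum_i\mathsf E_\gamma K_i\le C(T^{-2}+s^2d^*)$. Choosing $y$ in the direction of $\bar S^\tau$, we obtain for $\zeta\ge1$, with probability at least $1-e^{-\zeta}$,

$$|\bar S^\tau|\le C\{T^{-1}+Ts^2d^*+(Ts^2)^{-1}+T\zeta\}\le C(\sqrt{d^*}+T\zeta).$$

Take $\zeta=d\log n+\zeta_0$ and a union bound over $\tau$. □

*Proof of Theorem 4.5.* Put

$$K=\lceil D_n\rceil,\qquad \nu=\lfloor(n-2)/K\rfloor-2,\qquad \varrho=B_nD_n^{-1/2},\qquad \mu=\varrho\nu^{1/2}.$$

The hypotheses imply that $K,\nu,\mu\to\infty$, that $\varrho\nu^{-1/2}\to0$, and that $\mu\sim n^{1/2}B_n/D_n$. Let $A\ge2$ be a constant to be chosen. Constants $C$ do not depend on $A$.

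1. *The design.* Let $x_1,x_2$ be the two unit vectors. They are followed by $K$ phases of $\nu+2$ observations each, and any remaining regressors are zero. Let $V_k$ and $\hat b_k$ be the sum of $x_ix_i'$ and the least squares estimator after phase $k$, so that $V_0=I$.

Before phase $k$, choose measurably from the earlier phases a vector $p_k$ with

$$p_k'\hat b_{k-1}=0,\qquad p_k'V_{k-1}^{-1}p_k=1.$$

This is possible because $d=2$. Put $g_k=\iota_kp_k$, where the $\iota_k$ are independent random signs, independent of the innovations and included in $\mathcal F_{0n}$.

Denote the innovations of phase $k$, in order, by $u_k^-,u_{k1},\dots,u_{k\nu},u_k^+$. Define the local empirical process

$$Z_k(s)=\mu^{-1/2}\sum_{j=1}^\nu\{1_{(u_{kj}\le\varrho s\nu^{-1/2})}-1_{(u_{kj}\le0)}-\mathsf F(\varrho s\nu^{-1/2})+\mathsf F(0)\},$$

and let $\chi_k$ be the indicator of $\{Z_k(u_k^-/A)\le0\}$. The regressors of the phase are

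$$Ag_k,\qquad \nu^{-1/2}g_k\ \ (\nu\text{ times}),\qquad \chi_kA^2g_k .$$

They are predictable. The first observation sets the fit, and the last one cancels it when $Z_k$ is not positive there.

With $T_k=1+A^2+\chi_kA^4$ we have $V_k=V_{k-1}+T_kg_kg_k'$, so $\det V_k=(1+T_k)\det V_{k-1}$. Thus $\log\det V_K=O(D_n)$. Since $\Sigma_n=2V_K$ and $V_K\ge I$, we also have $1/\rho_n\le\det V_K$. So (I) and (II) hold, and Lemma 4.1 gives $\|\tilde b\|_n=O_{\mathsf P}(B_n)$ for $\tilde b=\varrho\hat b_K$.

2. *The fitted values.* Since $g_k'\hat b_{k-1}=0$, the least squares recursion is

$$\hat b_k=\hat b_{k-1}+\eta_kV_{k-1}^{-1}g_k,\qquad \eta_k=\frac{Au_k^-+\nu^{-1/2}\sum_ju_{kj}+\chi_kA^2u_k^+}{2+A^2+\chi_kA^4}.$$

Put $s_k^0=(1-\chi_k)u_k^-/A$. Inspecting the two values of $\chi_k$ gives $\mathsf E(\eta_k-s_k^0)^2\le CA^{-4}$ and $\mathsf E\eta_k^2\le CA^{-2}$. The final fit in direction $g_k$ is

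$$s_k=g_k'\hat b_K=\eta_k+\sum_{l>k}\eta_l\,g_k'V_{l-1}^{-1}g_l .$$

The variable $\eta_l$ depends only on the innovations of phase $l$. So the $l$th term of the sum is $\iota_l$ times a variable that, like all earlier terms, does not involve $\iota_l$. The terms are therefore orthogonal. Since $V_{l-1}\ge A^2\sum_{k<l}g_kg_k'$, we have $\sum_{k<l}(g_k'V_{l-1}^{-1}g_l)^2\le A^{-2}$. It follows that

$$\mathsf E\sum_{k=1}^K(s_k-s_k^0)^2\le CKA^{-4}. \tag{B.2}$$

3. *The gain at the target values.* We have $Z_k(s_k^0)=\max\{Z_k(u_k^-/A),0\}$. Given $u_k^-$, the binomial central limit theorem shows that $Z_k(u_k^-/A)$ is asymptotically normal with mean zero and variance $\mathsf f(0)|u_k^-|/A$. Its unconditional second moment is bounded. The phases have independent innovations, so uniform integrability and the Chebyshev inequality give

$$K^{-1}\sum_kZ_k(s_k^0)\to\kappa_0A^{-1/2}\quad\text{in probability},\qquad \kappa_0=\{\mathsf f(0)/(2\pi)\}^{1/2}\,\mathsf E|u_1|^{1/2}. \tag{B.3}$$

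4. *The loss from missing the targets.* For fixed $s^0$, put $O(t)=\sup_{|s-s^0|\le t}|Z_k(s)-Z_k(s^0)|$. We claim that $\mathsf EO(t)^2\le Ct$.

Condition on the number $\nu'$ of the $u_{kj}$ that fall in the corresponding interval, noting that $\mathsf E\nu'\le Ct\mu$. By Massart (1990), the centred counting process of $\nu'$ i.i.d. observations has supremum norm above $x$ with probability at most $2e^{-2x^2/\nu'}$. The second moment of that norm is thus at most $\nu'$. The fluctuation of $\nu'$ itself has variance at most $Ct\mu$. This proves the claim.

Now define $\Xi_k(s^0)=\sup_s\{|Z_k(s)-Z_k(s^0)|-A^3(s-s^0)^2\}\ge0$. Split the range of $|s-s^0|$ at the points $2^jA^{-2}$, and use $X-y\le X^2/(4y)$ for $y>0$. This gives

$$\mathsf E\,\Xi_k(s^0)\le\mathsf EO(A^{-2})+\sum_{j\ge0}\frac{\mathsf EO(2^{j+1}A^{-2})^2}{4^{j+1}A^{-1}}\le\frac CA .$$

The target $s_k^0$ is either $0$ or $u_k^-/A$, and $u_k^-$ is independent of $Z_k$. Therefore, by (B.2),

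$$\mathsf E\sum_k|Z_k(s_k)-Z_k(s_k^0)|\le\mathsf E\sum_k\{\Xi_k(0)+\Xi_k(u_k^-/A)+A^3(s_k-s_k^0)^2\}\le CK/A .$$

Combine this with (B.3) and the Markov inequality. For large $A$, we get $\sum_kZ_k(s_k)\ge\kappa_0KA^{-1/2}/2$ with limiting probability at least $1-\epsilon$.

5. *The remainder.* At $c=0$ the scale estimator plays no role, and

$$n^{1/2}R_n(\tilde a,\tilde b,0)=\sum_i\{1_{(u_i\le x_i'\tilde b)}-1_{(u_i\le0)}-\mathsf f(0)x_i'\tilde b\}.$$

For the $\nu$ middle observations of phase $k$ we have $x_i'\tilde b=\varrho s_k\nu^{-1/2}$. Since $\mathsf f$ is Lipschitz, these observations contribute $\mu^{1/2}Z_k(s_k)$, up to an error bounded by $C$ times their sum of $(x_i'\tilde b)^2$. Each of the other $2K+2$ observations in the design contributes at most $C\{1+(x_i'\tilde b)^2\}$ in absolute value, and the leftover observations contribute zero. Hence

$$n^{1/2}R_n(\tilde a,\tilde b,0)=\mu^{1/2}\sum_kZ_k(s_k)+O_{\mathsf P}(D_n+B_n^2).$$

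Finally, $\mu^{1/2}K\sim n^{1/4}(B_nD_n)^{1/2}$, and the hypotheses make $D_n+B_n^2$ of smaller order. The result follows with $\kappa=\kappa_0A^{-1/2}/4$. □

## References

Abbasi-Yadkori, Y., Pál, D., & Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *Adv. Neural Inf. Process. Syst.*, 24.

Berenguer-Rico, V., Johansen, S., & Nielsen, B. (2019). The analysis of marked and weighted empirical processes of estimated residuals. Discussion Paper 19-05, Department of Economics, University of Copenhagen.

Bücher, A., Segers, J., & Volgushev, S. (2014). When uniform weak convergence fails: Empirical processes for dependence functions and residuals via epi- and hypographs. *Ann. Statist.*, 42, 1598–1634.

Catoni, O. & Giulini, I. (2017). Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. arXiv:1712.02747.

Chen, F., Qian, J., Rakhlin, A., & Zhivotovskiy, N. (2026). Self-normalized martingales and uniform regret bounds for linear regression. Preprint.

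Chen, G. & Lockhart, R. A. (2001). Weak convergence of the empirical process of residuals in linear models with many parameters. *Ann. Statist.*, 29, 748–762.

Durbin, J. (1973). Weak convergence of the sample distribution function when parameters are estimated. *Ann. Statist.*, 1, 279–290.

Freedman, D. (1975). On tail probabilities for martingales. *Ann. Probab.*, 3, 100–118.

Jiao, X. (2026). A simple robust procedure in instrumental variables regression. arXiv:2607.26960.

Johansen, S. & Nielsen, B. (2016a). Analysis of the forward search using some new results for martingales and empirical processes. *Bernoulli*, 22, 1131–1183.

Johansen, S. & Nielsen, B. (2016b). Asymptotic theory of outlier detection algorithms for linear time series regression models (with discussion). *Scand. J. Stat.*, 43, 321–381.

Koul, H. L. & Ossiander, M. (1994). Weak convergence of randomly weighted dependent residual empiricals with applications to autoregression. *Ann. Statist.*, 22, 540–562.

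Lai, T. L. & Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Ann. Statist.*, 10, 154–166.

Langford, J. & Shawe-Taylor, J. (2002). PAC-Bayes & margins. *Adv. Neural Inf. Process. Syst.*, 15.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *Proc. 36th Conference on Learning Theory*.

Lee, S. & Wei, C. Z. (1999). On residual empirical processes of stochastic regression models with applications to time series. *Ann. Statist.*, 27, 237–261.

Mammen, E. (1996). Empirical process of residuals for high-dimensional linear models. *Ann. Statist.*, 24, 307–335.

Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1269–1283.

Ossiander, M. (1987). A central limit theorem under metric entropy with $L_2$ bracketing. *Ann. Probab.*, 15, 897–919.

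Tan, F., Guo, X., & Zhu, L. (2022). Weighted residual empirical processes, martingale transformations and model checking for regressions. arXiv:2201.12537.
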